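# Cut-and-Stare: Finding Influential Seeds versus Checking Them

Claude

*Autonomous unpublished manuscript*

## Abstract

The Stop-and-Stare algorithms for Influence Maximization (IM) are measured against other methods that generate complete reverse reachable sets. We instead compare with *every* correct algorithm, and we count queries to the network. Let $C$ be the least cost at which an $\alpha$-approximation algorithm can finish on a given $n$-node network, even if it was designed for that network and only has to check a stored answer. How much more does it cost to find $k$ seeds from scratch?

The answer depends on the diffusion model. For $k\le n/20$, our algorithm Cut-and-Stare uses $\tilde O(kC)$ queries on every Linear Threshold network. It uses $\tilde O(kC^{3/2})$ queries on every Independent Cascade network whose incoming weights sum to at most one. Both bounds are optimal up to logarithmic factors. For unrestricted Independent Cascade, no bound in terms of $k$ and $C$ exists. The upper bounds hold for ratio $\alpha k/(k+1)-\epsilon$ with fixed $\epsilon>0$, and they use exact maximum coverage on the sample. For large enough $k$, a polynomial-time variant has ratio $1-1/e-\epsilon$ and the same bounds, with $C$ the cost of checking a near-optimal answer for a smaller budget.

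## 1. Introduction

Influence Maximization asks for $k$ nodes of a network whose activation causes the largest expected cascade. Kempe et al. [2] formulated it under the Linear Threshold (LT) and Independent Cascade (IC) models. The fastest algorithms with guarantees rest on Reverse Influence Sampling (RIS) [3, 4, 5]. They search backwards from random nodes and choose seeds that meet many of the resulting reverse reachable (RR) sets.

Nguyen, Thai and Dinh [1] proposed judging such algorithms one network at a time. Their type-1 and type-2 minimum thresholds are the numbers of RR sets that the RIS framework needs on the given input, and SSA and D-SSA are designed to meet them. These thresholds leave two things out. They say nothing about algorithms outside the framework, and they charge the same for every RR set, although one set can contain much of the network.

We therefore define a threshold that binds all algorithms. The *checking threshold* $C$ of a network is the least number of queries that any correct algorithm makes on it. The minimizing algorithm may have the network and its best seeds built in. It must still be correct on other inputs, so it has to stare at the input for long enough to trust its answer. We ask how far above $C$ an algorithm without this advance knowledge must be.

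For fixed approximation ratios, the answer is as follows.

| Model | Enough on every network | Necessary on some networks with threshold at most $C$ |
|---|---|---|
| LT | $O(kC\log n)$ | $\Omega(kC)$ |
| IC, incoming weights sum to at most 1 | $O(kC^{3/2}\log^3 n)$ | $\Omega(kC^{3/2})$ |
| IC | $n$ (trivially) | unbounded, even for $k=1$ and $C=O(1)$ |

The middle row includes the weights $w(u,v)=1/d_{in}(v)$ used in the experiments of [1]. Its exponent comes from critical branching. A search that has expanded $C$ nodes can have about $\sqrt C$ unexplored branches, each running for another $C$ steps. A checker follows the right branch, while a finder has to try many of them.

Our contributions are as follows.

- We give the Cut-and-Stare Algorithm (CSA), which attains the first two upper bounds for $k\le n/20$ (Theorem 2). It uses exact maximum coverage, and its ratio is $\alpha k/(k+1)-2\epsilon$ when the checker's ratio is $\alpha$.
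- We give a polynomial-time variant with ratio $1-1/e-\epsilon$. For $k=\Omega(\epsilon^{-2}\log(1/\epsilon))$, it obeys the same bounds relative to a near-optimal checker for a smaller budget (Theorem 3).
- We prove the three lower bounds (Theorem 4). For LT we also show, under mild range conditions, that the factor $k$ is necessary near *every* network (Theorem 5).

**Related works.** Huang et al. [6] re-examined the analysis of [1]. OPIM-C [7] stops by comparing a lower and an upper confidence bound, and Borgs et al. [3] stop sampling at a work budget. CSA uses both ideas. HIST [8] ends a search when it meets a previously chosen seed.

Seddighin [9] and Zhang [10] use capped searches to obtain nearly linear time for every $k$. We take capping from them. The link between the sizes of RR sets and the influence of random seeds appears in [4, 10]. The guarantees of [9, 10], like the query bounds of [3, 11], are worst-case. CSA chooses its cap from the data and can finish in $O(k\log n)$ queries on networks where one complete RR set costs $\Omega(n)$.

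Our benchmark is that of instance optimality [12], also studied as randomized certificate complexity [13]. It has been applied to collision and subgraph detection [14], shortest paths [15] and PageRank [16]. Altering parts of an input that a fast algorithm is unlikely to see is the standard method there. To our knowledge, IM has not been studied against this benchmark.

**Organization.** Section 2 defines the models and Section 3 the thresholds. Sections 4 and 5 present and analyze CSA. Section 6 gives the lower bounds, and Section 7 concludes. The longer proofs are in the appendix.

## 2. Models and Problem Definition

A network is a directed graph $G=(V,E,w)$ with $V=\{1,\dots,n\}$ and weights $w(u,v)\in[0,1]$. Edges of weight zero are allowed.

### 2.1 Propagation Models

We use the live-edge form of the models [2] and consider three classes of networks.

- **LT.** The weights entering each node sum to at most one. Each node $v$ independently selects at most one live incoming edge, selecting $(u,v)$ with probability $w(u,v)$.
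- **IC.** Each edge $(u,v)$ is live independently with probability $w(u,v)$.
- **Normalized IC.** This is IC with the weights entering each node summing to at most one.

The influence $\mathbb I(S)$ is the expected number of nodes reachable from $S$ along live edges. Its maximum over sets of $k$ nodes is $\mathrm{OPT}_k$. Unless stated otherwise, all maxima below range over sets of $k$ nodes.

| Notation | Meaning |
|---|---|
| $f(S)$, $\mu$ | $\mathbb I(S)/n$ and $\mathrm{OPT}_k/n$ |
| $\Gamma$ | $k\ln(en/k)+\ln(1/\delta)$, for failure probability $\delta$ |
| $C_\alpha(G,k)$ | checking threshold (Definition 2) |
| $H_\gamma(G,k)$ | horizon (Definition 3) |

### 2.2 Problem Definition

An algorithm knows $n$, $k$ and the class. It may make the following unit-cost queries at any node.

- $\mathsf{In}(v)$ returns all edges entering $v$, with their weights.
- $\mathsf{Deg}(u)$ returns the out-degree of $u$.
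- $\mathsf{Out}(u,i)$ returns the head and weight of the $i$-th edge in the out-list of $u$, if there is one.

CSA uses only $\mathsf{In}$. The algorithms it is compared with may use all three queries and unlimited computation.

**Definition 1.** An algorithm is *$\alpha$-correct* if, on every network of the class, it returns with probability at least $9/10$ a set $S$ of $k$ nodes with $\mathbb I(S)\ge\alpha\,\mathrm{OPT}_k$.

Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ depend only on the approximation ratios and on $\epsilon$.

## 3. Thresholds for Arbitrary Algorithms

### 3.1 Preliminaries

Choose a uniformly random *source* and random live edges. The RR set $R$ consists of the nodes that reach the source along live edges, and $f(S)=\Pr[R\cap S\neq\emptyset]$ [3]. In LT, $R$ is a single reverse path.

To *expand* a node is to query its incoming edges and sample the live ones. A *search with cap $B$* is a reverse breadth-first search from the source, stopped after at most $B$ expansions. Let $R_B$ be the set of expanded nodes. The search is *open* if $|R_B|=B$. Otherwise it is *closed*, and $R_B=R$. Define

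$$f_B(S)=\Pr[R_B\cap S\ne\emptyset],\qquad g_B(S)=\Pr[\text{open, or } R_B\cap S\neq\emptyset],$$

$$F_B=\max_S f_B(S),\qquad U_B=\max_S g_B(S),\qquad \ell(B)=\mathbb E\min(|R|,B).$$

Then $f_B\le f\le g_B$, so $F_B\le\mu\le U_B$. As $B$ grows, $F_B$ does not decrease, while $U_B$ and $\ell(B)/B$ do not increase.

We use three standard facts about coverage functions [17]. Any $k+t$ nodes contain $k$ nodes with at least a fraction $k/(k+t)$ of their value. The gains of greedy picks do not increase. Finally, $i$ greedy picks achieve at least $1-e^{-i/j}$ times the value of any $j$ nodes.

**Lemma 1 (Chernoff bound).** Let $Y$ be a sum of independent $[0,1]$ variables with $\mathbb EY\le\Phi$. For $0<\eta\le1$,
$$\Pr[\,|Y-\mathbb EY|\ge\eta\Phi\,]\le2e^{-\eta^2\Phi/3}.$$

### 3.2 The Checking Threshold and the Horizon

**Definition 2 (checking threshold).** $C_\alpha(G,k)$ is one plus the infimum, over all $\alpha$-correct algorithms, of the expected number of queries made on $G$.

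**Definition 3 (horizon).** For $0<\gamma\le1$, $H_\gamma(G,k)$ is the least positive integer $B$ such that
$$F_B\ge\gamma U_B\qquad\text{and}\qquad \ell(B)\le 10\mu B/\gamma. \tag{1}$$

We drop $G$ and $k$ when they are clear. Every $B\ge H_\gamma$ satisfies (1). Also $H_\gamma\le n+1$, because searches with cap $n+1$ are closed and $\mathbb E|R|=\sum_vf(\{v\})\le n\mu$.

Upper bounds on $C_\alpha$ come from spot checks. A *probe* of $G$ starts at a uniformly random source and repeatedly expands a node that it has reached but not yet expanded. It may use full knowledge of $G$ to choose nodes and to decide when to stop. It is *complete* if it expands every node it reaches.

**Lemma 2.** Suppose a probe makes $d$ expansions on average and reaches a fixed set $S$ of $k$ nodes with probability $a$. Let
$$b=\max_W\Pr[\text{the probe is incomplete or reaches }W].$$
If $a\ge\alpha b+2\tau$ with $\tau>0$, then $C_\alpha\le1+\lceil3/\tau\rceil d$.

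A search with cap $B=H_\gamma$ is a probe with $a\ge F_B$ for the best $S$, and with $b\le U_B$. Taking $\tau=\epsilon U_B/2$ gives, in all three classes,
$$C_{\gamma-\epsilon}=O(H_\gamma)\qquad(0<\epsilon<\gamma). \tag{2}$$

**Example.** Fix $\zeta\in(0,1)$. Let a center have weight-one edges to $(1-\zeta)n$ leaves, and let the other nodes form a weight-one path into the center. The probe that expands only the source shows that $C_\alpha=O(1)$ for $\alpha<1-\zeta$. Yet the RR set of a leaf has more than $\zeta n$ nodes. So SSA, D-SSA and IMM make $\Omega(n)$ queries here, however few RR sets they need.

## 4. Cut-and-Stare Algorithm (CSA)

CSA doubles the cap and the work budget together. After each round it compares two counts:

- $\mathrm{Cov}(S)$, the number of sampled sets $R_B$ that meet $S$;
- $\mathrm{Cov}^+(S)$, the number of sampled searches that are open or meet $S$.

A procedure Stare returns $k$ nodes $\hat S$ and a number $\hat u\ge\max_S\mathrm{Cov}^+(S)$.

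> **Algorithm 1: CSA**
>
> **Input:** budget $k$, ratio $\beta>0$, $\epsilon>0$ with $\beta+\epsilon\le1$, and $\delta\in(0,1)$.
>
> 1. Set $\eta=\epsilon/10$, $J=\lfloor\log_2n\rfloor+2$, $\Lambda=\lceil3\eta^{-2}(k\ln\frac{en}k+\ln\frac{5J^2}\delta)\rceil$ and $\Lambda'=\lceil80\Lambda/\beta\rceil$.
> 2. For $B=1,2,4,\dots,2^{J-1}$:
>    - Run fresh searches with cap $B$ until they total at least $\Lambda'B$ expansions, finishing the last search.
>    - Keep the first $T$ searches, where $T$ is the largest available number of the form $\Lambda'2^i$, $i\ge 0$.
>    - Compute $(\hat S,\hat u)$ by Stare.
>    - If **(C1)** $\hat u\ge\Lambda$ and **(C2)** $\mathrm{Cov}(\hat S)\ge(\beta+\epsilon/2)\hat u$, return $\hat S$.
> 3. Return the last $\hat S$.

Condition C1 ensures that the sample is large enough. Condition C2 ensures that $\hat S$ is good however the open searches would have continued.

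**Exact Stare.** Return a maximizer $\hat S$ of $\mathrm{Cov}$, and $\hat u=\max_S\mathrm{Cov}^+(S)$. This makes no queries, but it may take time exponential in $k$.

**Greedy Stare.** Let $\rho=1-1/e$ and $k_0=\lfloor\eta k\rfloor$. Let $o$ be the number of open searches. Make $k$ greedy picks on the closed searches, and let $y$ be the number they cover. Return $\hat u=o+y/\rho$. The set $\hat S$ consists of the first $k-k_0$ of these picks and $k_0$ greedy picks on the open searches, padded to size $k$ if necessary.

## 5. CSA Theoretical Analysis

### 5.1 Approximation Guarantee

We first bound the cost of CSA by the horizon.

**Theorem 1.** On any network of the three classes, each of the following holds with probability at least $1-\delta$.

(a) With Exact Stare, CSA returns a $\beta$-approximate solution after $O(\Gamma\, H_{\beta+\epsilon}(G,k))$ expansions.

(b) With Greedy Stare and $\beta=1-1/e-\epsilon$, CSA returns a $\beta$-approximate solution. For every integer $1\le j\le k_0/\ln(1/\eta)$, it makes $O(\Gamma\, H_{1-\eta}(G,j))$ expansions.

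### 5.2 Approaching the Checking Threshold

It remains to show that any fast checker, however it works, forces a short horizon. The link is the effect of a sparse random set of nodes.

For $X\subseteq V$, call a path *$X$-free* if none of its nodes after the first lies in $X$. Let $f^X(S)$ be the probability that an $X$-free live path leads from $S$ to the source. This is a coverage function, and $f^X\le f$.

**Definition 4.** Let $L\ge2$ be an integer, and let $X$ contain each node independently with probability $1/L$. The network is *$(\sigma,L)$-robust* if, with probability at least $3/4$,
$$\max_Sf^X(S)\ge\sigma\max_Wf(W\cup X). \tag{3}$$

In words, $k$ seeds that are blocked by $X$ do comparably to $k$ seeds that receive $X$ as free extra seeds.

**Lemma 3.** Let $k\le n/20$ and $L=\lceil40C_\alpha\rceil\le n$. Then $G$ is $(\alpha\frac k{k+1},L)$-robust.

**Lemma 4.** Let $G$ be $(\sigma,L)$-robust, with $0<\epsilon<\sigma\le1$.

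(a) In LT, $H_{\sigma-\epsilon}\le\lceil L\ln(4/\epsilon)\rceil$.

(b) In normalized IC, $H_{\sigma-\epsilon}=O(L^{3/2}\log^2L)$.

**Theorem 2.** Let $k\le n/20$, $\alpha\le1$ and $0<\beta\le\alpha\frac k{k+1}-2\epsilon$. Put $C=C_\alpha(G,k)$. With probability at least $1-\delta$, CSA with Exact Stare returns a $\beta$-approximate solution, and its number of queries is
$$O(\Gamma C)\ \text{ in LT},\qquad O\big(\Gamma C^{3/2}\log^2(2C)\big)\ \text{ in normalized IC}.$$

*Proof.* Let $L=\lceil40C\rceil$. If $L>n$, then $H_{\beta+\epsilon}\le L$. Otherwise $G$ is $(\beta+2\epsilon,L)$-robust by Lemma 3, and Lemma 4 bounds $H_{\beta+\epsilon}$. Apply Theorem 1(a). ∎

**Theorem 3.** Let $k\le n/20$ and $\beta=1-1/e-\epsilon>0$. Let $j$ be any integer with
$$30/\epsilon\le j\le\lfloor\epsilon k/10\rfloor/\ln(10/\epsilon).$$
CSA with Greedy Stare runs in polynomial time. With probability at least $1-\delta$, it returns a $\beta$-approximate solution within the query bounds of Theorem 2, with $C=C_{1-\epsilon/30}(G,j)$.

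*Proof.* We have $(1-\eta/3)\frac j{j+1}\ge1-2\eta/3$. The previous argument, with budget $j$ and slack $\eta/3$, bounds $H_{1-\eta}(G,j)$. Apply Theorem 1(b). ∎

By caching answers, CSA never needs more than $n$ queries. Hence for $\delta=1/n$ these bounds also hold in expectation.

The lemmas also identify the checking threshold of an LT network, up to a small shift in the ratio. For $k\le n/20$ and $\epsilon<\gamma\le\alpha\frac k{k+1}-\epsilon$, they give $H_\gamma=O(C_\alpha)$, while (2) gives $C_{\gamma-\epsilon}=O(H_\gamma)$.

## 6. Matching Lower Bounds

The exponents in Theorem 2 cannot be improved, even when the checker must be nearly optimal and the finder needs only a small constant ratio.

**Theorem 4.** Fix $\alpha,\beta\in(0,1)$. For every $k\ge1$ and every sufficiently large integer $x$, each class contains a family of networks, with a common $n$ satisfying $20k\le n\le\mathrm{poly}(kx)$, for which the following holds.

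| Class | $C_\alpha$ of every member | Expected queries of any $\beta$-correct algorithm on some member |
|---|---|---|
| LT | $O(x)$ | $\Omega(kx)$ |
| Normalized IC | $O(x^2)$ | $\Omega(kx^3)$ |
| IC | $O(1)$ | $\Omega(kx)$ |

The first two families have the weights $w(u,v)=1/d_{in}(v)$.

For LT, the factor $k$ is not confined to special families. Every network in the range below has a small perturbation that is as cheap to check, but that costs $k$ times more to solve.

**Theorem 5.** Fix $0<\gamma<\beta\le1$ and $0<\alpha<1$. There is a constant $c>0$ with the following property. Let $G$ be an LT network and $H=H_\gamma(G,k)$, with $k,H\ge1/c$ and $kH\le cn$. For every $\beta$-correct algorithm there is an LT network $G'$ such that:

1. $G'$ differs from $G$ only in the incoming edges of at most $n/(cH)$ nodes;
2. $C_\alpha(G',k)\le H/c$;
3. the algorithm makes at least $ckH$ queries on $G'$ in expectation.

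## 7. Conclusion

Finding seeds costs about $k$ checks under LT. Under normalized IC the cost of a check is raised to the power $3/2$, and under general IC checking gives no bound on finding. In the first two classes, breadth-first search with a doubling cap attains the optimal relation up to logarithmic factors.

These results count queries, each of which may return a whole list of incoming edges. We have not evaluated CSA experimentally. We do not know whether the loss $k/(k+1)$ in the ratio can be removed. We also do not know whether a polynomial-time $(1-1/e-\epsilon)$-approximation can meet the bounds of Theorem 2 against a checker with the same budget.

## References

1. H. T. Nguyen, M. T. Thai, T. N. Dinh. Stop-and-Stare: Optimal sampling algorithms for viral marketing in billion-scale networks. SIGMOD 2016; arXiv:1605.07990.
2. D. Kempe, J. Kleinberg, É. Tardos. Maximizing the spread of influence through a social network. KDD 2003.
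3. C. Borgs, M. Brautbar, J. Chayes, B. Lucier. Maximizing social influence in nearly optimal time. SODA 2014.
4. Y. Tang, X. Xiao, Y. Shi. Influence maximization: Near-optimal time complexity meets practical efficiency. SIGMOD 2014.
5. Y. Tang, Y. Shi, X. Xiao. Influence maximization in near-linear time: A martingale approach. SIGMOD 2015.
6. K. Huang, S. Wang, G. Bevilacqua, X. Xiao, L. V. S. Lakshmanan. Revisiting the Stop-and-Stare algorithms for influence maximization. PVLDB 2017.
7. J. Tang, X. Tang, X. Xiao, J. Yuan. Online processing algorithms for influence maximization. SIGMOD 2018.
8. Q. Guo, S. Wang, Z. Wei, M. Chen. Influence maximization revisited: Efficient reverse reachable set generation with bound tightened. SIGMOD 2020.
9. S. Seddighin. Maximizing social influence in almost linear time. arXiv:2609.36236.
10. Z. Zhang. Budget-independent influence maximization in nearly linear time. arXiv:2609.23604.
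11. D. Eckles, H. Esfandiari, E. Mossel, M. A. Rahimian. Seeding with costly network information. arXiv:1905.04325.
12. R. Fagin, A. Lotem, M. Naor. Optimal aggregation algorithms for middleware. JCSS 2003.
13. T. Grossman, I. Komargodski, M. Naor. Instance complexity and unlabeled certificates in the decision tree model. ITCS 2020.
14. O. Ben-Eliezer, T. Grossman, M. Naor. On the instance optimality of detecting collisions and subgraphs. arXiv:2312.10196.
15. B. Haeupler, R. Hladík, V. Rozhoň, R. E. Tarjan, J. Tětek. Bidirectional Dijkstra's algorithm is instance-optimal. arXiv:2410.14638.
16. M. Thorup, H. Wang. Instance-optimality of bidirectional PageRank estimation. arXiv:2512.16087.
17. G. Nemhauser, L. Wolsey, M. Fisher. An analysis of approximations for maximizing submodular set functions I. Mathematical Programming 1978.
18. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

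## Appendix

### Proof of Lemma 2

The checker stores $G$ and $S$. On input $G'$, it simulates $\lceil3/\tau\rceil$ independent probes of its stored copy and calls $\mathsf{In}$ at every expanded node. If all answers agree with $G$, it returns $S$. Otherwise it reads all of $G'$ and returns an optimal set. On $G$, its expected cost is $\lceil3/\tau\rceil d$.

Let $\pi$ be the probability that a probe expands a node whose incoming edges differ in $G'$. If $\pi\ge\tau$, a difference is found with probability at least $1-e^{-3}>9/10$.

If $\pi<\tau$, couple the live edges of the two networks so that they agree at all unchanged nodes. Outside an event of probability $\tau$, the nodes reached by the probe lie in the RR set of $G'$. If the probe is also complete, they form that whole RR set. Writing primes for quantities of $G'$, we get $\mu'\le b+\tau$ and
$$f'(S)\ge a-\tau\ge\alpha(b+\tau)\ge\alpha\mu'.$$
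So the checker is $\alpha$-correct. ∎

### Proof of Theorem 1

View each round as reading from an infinite sequence of independent searches. Round $B$ runs between $\Lambda'$ and $\Lambda'B$ searches, so at most $J^2$ pairs $(B,T)$ are possible. For each pair put $\Phi=\max(TU_B,\Lambda)$.

*Good events.* There are at most $(en/k)^k$ sets of size at most $k$. By Lemma 1 and a union bound, with probability at least $1-4\delta/5$ all such sets and all pairs satisfy
$$|\mathrm{Cov}(S)-Tf_B(S)|\le\eta\Phi,\qquad|\mathrm{Cov}^+(S)-Tg_B(S)|\le\eta\Phi. \tag{4}$$

Call a round *cheap* if $\ell(B)\le10\mu B/\beta$. In a cheap round, the first $\lfloor4\Lambda/\mu\rfloor$ searches have expected total cost at most $\Lambda'B/2$, and each costs at most $B$. By Lemma 1, they exhaust the budget with probability at most $2e^{-\Lambda'/6}\le\delta/(5J)$. If they do not, then $T\mu\ge2\Lambda$.

So with probability at least $1-\delta$, (4) holds and every cheap round has $\Phi=TU_B\ge2\Lambda$. Assume this from now on.

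*Accepted solutions are good.* By (4), $\hat u\ge TU_B-\eta\Phi$. Together with C1, this gives $\hat u\ge(1-\eta)\Phi$. Then C2 and (4) give
$$Tf(\hat S)\ge(\beta+\epsilon/2)(1-\eta)\Phi-\eta\Phi\ge\beta\Phi\ge\beta T\mu.$$

In every cheap round, $\hat u\ge(1-\eta)\Phi\ge\Lambda$, so C1 holds. It remains to determine when C2 holds.

*Exact Stare.* A round with $B\ge H_{\beta+\epsilon}$ is cheap. By (1) and (4),
$$\mathrm{Cov}(\hat S)\ge(\beta+\epsilon-\eta)\Phi\ge(\beta+\epsilon/2)(1+\eta)\Phi\ge(\beta+\epsilon/2)\hat u.$$

*Greedy Stare.* The optimum for budget $j$ is at most that for budget $k$, so a round with $B\ge H_{1-\eta}(G,j)$ is cheap. Some set $A$ of $j$ nodes has $f_B(A)\ge(1-\eta)g_B(A)$. By (4), the number of open searches that $A$ misses is
$$\mathrm{Cov}^+(A)-\mathrm{Cov}(A)\le3\eta\Phi.$$
Since $k_0\ge j\ln(1/\eta)$, the picks on the open searches cover at least $(1-\eta)(o-3\eta\Phi)$ of them. The other picks cover at least $(1-\eta)y$ closed searches. As $o+y\ge\rho\hat u$,
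$$\mathrm{Cov}(\hat S)\ge(1-\eta)\rho\hat u-\frac{3\eta\hat u}{1-\eta}\ge(\rho-5\eta)\hat u=(\beta+\epsilon/2)\hat u.$$

The last round has $B>n$, so it is cheap and has no open searches. C2 holds there for either procedure and every $k$. Thus CSA returns an accepted solution. Round $B$ costs at most $(\Lambda'+1)B$ expansions, and $\Lambda'=O(\Gamma)$. Summing over rounds up to the first cap that reaches the relevant horizon proves both bounds. ∎

### Random Rewiring

The following construction is used for Lemma 3 and Theorem 5. Fix $1\le t\le k$, and define $q$ by $1-(1-q)^t=1/L$. Then $q\le2/(tL)$.

Independently for $i=1,\dots,t$, choose a uniformly random *hub* $z_i$ and a set $X_i$ containing each node independently with probability $q$. Let $Z=\{z_1,\dots,z_t\}$ and $X=\bigcup_iX_i$. The set $X$ is distributed as in Definition 4. Each node also draws its own random order on the indices $1,\dots,t$. Form $G'$ as follows.

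1. Add every missing edge $(z_i,v)$ with $v\in X_i\setminus\{z_i\}$ at the end of the out-list of $z_i$, in order of $v$.
2. Give weight zero to every edge entering $X\cup Z$.
3. For $v\in X\setminus Z$, let $i(v)$ be the first index in the order of $v$ with $v\in X_{i(v)}$. Give $(z_{i(v)},v)$ weight one.

The network $G'$ lies in the same class as $G$. Couple the two networks so that nodes outside $X\cup Z$ have the same live incoming edges.

Take a live path of $G$ from $W\cup X\cup Z$ to the source. If it avoids $X\cup Z$, it stays live. Otherwise, the part after its last node in $X\cup Z$ stays live, and that node is reached from $Z$ in $G'$. Hence $f'(W\cup Z)\ge f(W\cup X\cup Z)$ for every set $W$, and
$$\mu'\ge f(X\cup Z),\qquad\mu'\ge\frac k{k+t}\max_Wf(W\cup X). \tag{5}$$

Let $G'_{-i}$ be built without the pair $(z_i,X_i)$. It is independent of that pair. Say that a query *touches* the queried node and, for $\mathsf{Out}$, also the returned head. A query on $G'_{-i}$ has the same answer on $G'$ unless it touches $X_i\cup\{z_i\}$. So if a run on $G'_{-i}$ makes at most $Q$ queries in expectation, the run on $G'$ with the same coins differs from it with probability at most
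$$2Q(q+1/n). \tag{6}$$

### Proof of Lemma 3

Take an $\alpha$-correct algorithm with expected cost at most $C_\alpha$ on $G$. Rewire with $t=1$, so that $G'_{-1}=G$ and $q=1/L$. Let $S$ be the output on $G$. There are three bad events.

- The runs on $G$ and $G'$ differ. By (6), this has probability at most $4C_\alpha/L\le1/10$.
- The hub $z_1$ lies in $S$. This has probability $k/n\le1/20$.
- The algorithm errs on $G'$. This has probability at most $1/10$.

With probability at least $3/4$ none occurs, so $z_1\notin S$ and $f'(S)\ge\alpha\mu'$.

In $G'$, no live edge enters $z_1$, and a node of $X$ can be entered only from $z_1$. Every live path from $S$ in $G'$ is therefore $X$-free and live in $G$. So $f^X(S)\ge f'(S)\ge\alpha\mu'$, and (5) gives (3). ∎

### Proof of Lemma 4

*The cost of a search.* Let $\bar f=\mathbb Ef(X)$. The differences $f(X)-f(X\setminus\{v\})$ lie in $[0,\mu]$, and they sum to at most $f(X)$ because $f$ is a coverage function. The Efron–Stein inequality [18] gives
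$$\mathrm{Var}\,f(X)\le\sum_v\mathbb E\big(f(X)-f(X\setminus\{v\})\big)^2\le\mu\bar f.$$
Hence, in every network,
$$\Pr[f(X)\le\bar f/2]\le4\mu/\bar f. \tag{7}$$

By (3), $f(X)\le\mu/\sigma$ with probability at least $3/4$. With (7), this forces $\bar f\le6\mu/\sigma$. On the other hand,
$$\bar f=\mathbb E\big[1-(1-1/L)^{|R|}\big]\ge(1-1/e)\,\ell(L)/L.$$
Therefore
$$\ell(L)/L\le10\mu/\sigma. \tag{8}$$
This gives the second condition of (1) for every $B\ge L$.

*The loss from the cap.* Fix $B\ge L$. For a given $X$, define two probabilities over the source and the live edges:
$$Y_1=\Pr[\text{the search is open and }R_B\cap X=\emptyset],$$
$$Y_2=\Pr[\text{some node outside }R_B\text{ has an }X\text{-free live path to the source}].$$
Then $\max_Wf(W\cup X)\ge U_B-Y_1$ and $\max_Sf^X(S)\le F_B+Y_2$. So (3) implies $F_B\ge\sigma U_B-Y_1-Y_2$. It suffices to choose $B$ with
$$\mathbb E(Y_1+Y_2)\le\epsilon U_B/2. \tag{9}$$
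Indeed, $Y_1+Y_2\le\epsilon U_B$ then holds with probability at least $1/2$, so some $X$ satisfies both this and (3).

An open search contains $B$ distinct nodes, and searches are open with probability at most $U_B$. Thus $\mathbb EY_1\le e^{-B/L}U_B$.

*(a) LT.* A live path from outside $R_B$ to the source passes through all $B$ nodes of an open search. So $Y_2\le Y_1$, and $B=\lceil L\ln(4/\epsilon)\rceil$ gives (9).

*(b) Normalized IC.* Put
$$\xi=\frac{\epsilon\mu}8,\quad D=\Big\lceil L\ln\frac1\xi\Big\rceil,\quad s=1+\sqrt L\Big(1+\ln\frac1\xi\Big),\quad B=L+\Big\lceil\frac{80sD}{\sigma\epsilon}\Big\rceil.$$
Since $\ell(L)\ge1$, (8) gives $1/\xi=O(L)$, so $B=O(L^{3/2}\log^2L)$. Since $B\ge D$, we have $\mathbb EY_1\le\xi$. We show that $\mathbb EY_2\le3\xi$, which proves (9) because $\mu\le U_B$.

By normalization, the expected number of live simple paths of any given length that end at a given node is at most one. The last $D$ nodes of such a path avoid $X$ with probability at most $e^{-D/L}$. So an $X$-free live simple path with at least $D$ edges ends at the source with probability at most $\xi$.

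Let $\mathcal B$ be the set of nodes at live distance at most $D$ from the source. If $|\mathcal B|\le B$, then $\mathcal B\subseteq R_B$, since the search is breadth-first. It remains to show that $\Pr[|\mathcal B|>B]\le2\xi$.

Let $A$ be the number of reached but unexpanded nodes after $L$ expansions, with $A=0$ if the search has ended. By (8), $\Pr[A>0]\le10\mu/\sigma$. Let $N_i$ be the number of live edges entering the $i$-th expanded node, with $N_i=1$ after the search ends. Then
$$A\le1+\sum_{i\le L}(N_i-1).$$
Given the past, $N_i$ is a sum of independent Bernoulli variables with total mean at most one. For $\theta=1/\sqrt L$,
$$\mathbb E[e^{\theta(N_i-1)}\mid\text{past}]\le\exp(e^\theta-1-\theta)\le e^{1/L}.$$
So $\mathbb Ee^{\theta(A-1)}\le e$, and $\Pr[A>s]\le\xi$.

Now condition on the first $L$ expansions. Follow a shortest live path from an unexpanded node of $\mathcal B$ towards the source, and stop just before its first expanded node. This part has fewer than $D$ edges and ends at one of the $A$ waiting nodes. All its edges enter unexpanded nodes, so they have not been sampled yet. The conditional expected number of unexpanded nodes of $\mathcal B$ is therefore at most $AD$. By Markov's inequality,
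$$\Pr[|\mathcal B|>B]\le\xi+\frac{10\mu}\sigma\cdot\frac{sD}{B-L}\le2\xi.\qquad∎$$

### Proof of Theorem 4

*Construction.* The network has $kN$ isolated nodes and $k$ disjoint gadgets. A gadget contains the following.

- There are $N$ *followers*, and $K$ layers of $M$ nodes each.
- All edges from layer 1 to the followers, and from each layer $i+1$ to layer $i$, are present with weight $p$.
- Each node of layer $K$ is the last node of its own *chain*, a weight-one path with $D$ nodes.
- One *hub* has weight-one edges to the first nodes of $h$ chains, which we call *good*.

Fix an integer $\lambda$ with $17/\lambda\le\min\{\beta/4,(1-\alpha)/2\}$, and set the parameters as follows.

| Class | $K$ | $M$ | $p$ | $h$ | $D$ |
|---|---|---|---|---|---|
| LT | $1$ | $\lambda$ | $1/\lambda$ | $\lambda$ | $x$ |
| Normalized IC | $x$ | $x^4$ | $x^{-4}$ | $\lambda x^3$ | $x^2$ |
| IC | $1$ | $x$ | $1/\lambda$ | $\lambda^2$ | $1$ |

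To draw a member of the family, choose the good chains of each gadget uniformly at random. Then permute at random the names of the hubs, the chain nodes outside layer $K$, and the isolated nodes. Call hubs, layer nodes and chain nodes *core* nodes, and let $s$ be their total number. We take $N$ to be a sufficiently large polynomial in $kx$.

*Reaching the hub.* Let $r$ and $r^+$ be the probabilities that a search from a follower reaches its hub and layer $K$, respectively. We claim that
$$r=\Omega(1/K),\qquad r^++p\le(1+17/\lambda)r. \tag{10}$$
In LT, $r=r^+=1$. In IC, $r\ge1-e^{-\lambda}$. Both give (10).

In normalized IC, compare the search with a branching process. Each individual has a child at each node of the next layer independently with probability $1/M$. The two processes agree until two individuals occupy the same node. The size $Z_i$ of generation $i$ satisfies $\mathbb E[Z_i(Z_i-1)]\le i$. Two individuals have children at a common node with probability at most $1/M$. So the processes disagree with probability at most $K^2/M=K^{-2}$.

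We now use the classical survival estimate for a critical process. Let $\psi(u)=1-(1-u/M)^M$, and let $y_i=\psi^{i}(1)$, where $\psi^i$ is the $i$-th iterate. Generation $K$ is nonempty with probability $y_K$. Since $1-(1-1/M)^h\ge\psi(h/M)$, it meets a good chain with probability at least $\psi^K(\lambda/K)$.

For $0<u\le1$ we have $u/(1+u)\le\psi(u)\le u-u^2/4$, and hence
$$\frac14\le\frac1{\psi(u)}-\frac1u\le1.$$
It follows that $1/(K+1)\le y_K\le4/K$, and that $y_{i_0}\le\lambda/K$ for $i_0=\lfloor4K/\lambda\rfloor$. As $\psi$ is increasing,
$$\psi^K(\lambda/K)\ge y_{K+i_0}\ge\frac{y_K}{1+i_0y_K}\ge\frac{y_K}{1+16/\lambda}.$$
The terms $K^{-2}$ and $p$ are $o(y_K)$, so (10) holds for large $x$.

*Checking is cheap.* Let $S$ be the set of hubs, and use the following probe. At an isolated source, expand it. At a core source, stop. At a follower, expand it and all reached nodes of layers $1,\dots,K-1$. Then, if a good chain has been reached, expand one such chain.

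This probe makes at most $K+rD$ expansions on average. With $\phi=kN/n\ge1/3$, the quantities in Lemma 2 satisfy
$$a\ge\phi r,\qquad b\le\phi(r^++p)+(s+k)/n.$$
The term $\phi p$ arises because a search from a follower reaches any given layer node of its gadget with probability at most $p$. By (10) and the choice of $\lambda$, we have $a-\alpha b=\Omega(r)$ for large $N$. Lemma 2 gives $C_\alpha=O(K/r+D)=O(K^2+D)$, as claimed.

*Finding is expensive.* We have $\mathrm{OPT}_k\ge krN$, and (10) gives $p\le\beta r/4$. A seed set with at most $\beta k/2$ hubs has influence at most
$$\beta krN/2+kpN+ks<\beta krN.$$
So a $\beta$-approximate solution contains more than $\beta k/2$ hubs.

Let $Q=\beta^2kDM/(32h)$. Run an algorithm on a random member of the family for at most $Q$ queries. Call a name *seen* if it belongs to a follower or a layer node, or if it has appeared in an answer. Querying or outputting an unseen name is a *guess*. Because the names are random, some guess hits a core node with probability at most $(Q+k)s/(kN-Q-k)\le1/10$.

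Until that happens, and until the hub of a gadget is seen, its chains can be explored only backwards, one node per $\mathsf{In}$ query. Learning whether a chain is good therefore takes $D$ queries on that chain. We may defer these choices. Give each gadget a shuffled deck of $h$ good and $M-h$ bad cards, and turn one card whenever one of its chains is finished.

Let $J_i$ be the position of the first good card of gadget $i$, and let $y=\beta M/(8h)$. Then $\Pr[J_i\le y]\le\beta/8$. So with probability at least $1/2$, at most $\beta k/4$ gadgets have $J_i\le y$. Seeing the hub of any other gadget costs more than $Dy$ queries, so at most $Q/(Dy)=\beta k/4$ such hubs are seen.

Thus the algorithm succeeds within $Q$ queries with probability at most $6/10$. A $\beta$-correct algorithm with expected cost at most $Q/10$ on every member would do so with probability at least $8/10$. Its expected cost on some member is therefore $\Omega(kDM/h)$, which gives the three bounds. ∎

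### Proof of Theorem 5

Put $\epsilon=(\beta-\gamma)/6$, $\sigma=\gamma+\epsilon$ and $L=\lfloor(H-1)/\ln(4/\epsilon)\rfloor$. For small $c$, we have $L\ge2$ and $L=\Theta(H)$. By Lemma 4(a), $G$ is *not* $(\sigma,L)$-robust. Let $G'$ be the random rewiring with $t=\lceil\epsilon k\rceil\le2\epsilon k$ hubs.

*Properties 1 and 2 usually hold.* We have $\mathbb E|X\cup Z|\le n/L+t=O(n/H)$. So property 1 holds with probability at least $0.99$ when $c$ is small.

Let $\bar f=\mathbb Ef(X)\ge1/L$. A reverse path in $G'$ follows the path of $G$ up to its first node in $X\cup Z$, and then takes at most one more step. Averaged over the rewiring, its mean number of nodes is at most
$$1+\mathbb E\sum_{i=0}^{|R|-1}(1-1/L)^i=1+L\bar f\le2L\bar f.$$
With probability at least $0.99$, the mean size of an RR set of $G'$ is therefore at most $200L\bar f$.

By (5), $\mu'\ge\max\{f(X),\mu/2\}$. Hence $\mu'\ge\bar f/800$ with probability at least $0.99$: use (7) if $\bar f\ge400\mu$, and the term $\mu/2$ otherwise. Lemma 2, with complete searches and $\tau=(1-\alpha)\mu'/2$, now gives $C_\alpha(G',k)=O(L)$. So properties 1 and 2 hold together with probability at least $0.97$.

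*A fast algorithm finds few hubs.* Suppose property 3 fails for every $G'$ with properties 1 and 2. Stop the algorithm if it tries to exceed $Q=100ckH$ queries, and return a fixed set in that case. Its output $S$ satisfies $f'(S)\ge\beta\mu'$ with probability at least $1-0.03-0.01-0.1=0.86$.

Let $\zeta=\epsilon^2/200$. Comparing with the run on $G'_{-i}$ and using (6),
$$\Pr[z_i\in S]\le\frac kn+2Q\Big(\frac2{tL}+\frac1n\Big)=O(c)\le\frac\zeta{100}$$
for small $c$. So with probability at least $0.99$, at most $\zeta t$ indices $i$ have $z_i\in S$.

*Few hubs are of little use.* Condition on $X$ and $z_1,\dots,z_t$. The indices $i(v)$ are then independent and uniform. Let $m_v$ be the probability that $v$ is the first node of $X\cup Z$ on the reverse path of $G$. By (5),
$$m:=\sum_vm_v=f(X\cup Z)\le\mu'.$$
Let $P$ consist of the $t$ nodes of $X\cup Z$ with the largest $m_v$, or all of them if there are fewer. Every other node has $m_v\le m/t$. Let $\lambda_i$ be the sum of $m_v$ over $v\in X\setminus(P\cup Z)$ with $i(v)=i$. Then
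$$\mathbb E\sum_i\lambda_i^2\le\sum_{v\notin P}m_v^2+\frac{m^2}t\le\frac{2m^2}t.$$
With probability at least $0.99$, we have $\sum_i\lambda_i^2\le200m^2/t$. By Cauchy–Schwarz, any $\zeta t$ or fewer of the $\lambda_i$ then sum to at most $\epsilon m\le\epsilon\mu'$.

*Contradiction.* Suppose a reverse path of $G'$ meets $S$. Then either the path of $G$ meets $S\cup P$ no later than its first node in $X\cup Z$, or that first node is some $v\in X\setminus(P\cup Z)$ with $z_{i(v)}\in S$. So with probability at least $0.84$,
$$f^X(S\cup P)\ge(\beta-\epsilon)\mu'.$$
Keep the best $k$ nodes of $S\cup P$ and apply (5). This gives
$$\max_Sf^X(S)\ge(\beta-\epsilon)\Big(\frac k{k+t}\Big)^2\max_Wf(W\cup X)\ge(\beta-5\epsilon)\max_Wf(W\cup X).$$
Since $\beta-5\epsilon=\sigma$, the network $G$ is $(\sigma,L)$-robust, a contradiction. ∎
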